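# Game Theoretic Optimization via Multiscale Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on the Gradient-based Nikaido-Isoda (GNI) function $V$ of a smooth game needs $O(Q\log(1/\epsilon))$ iterations when $\nabla V$ is $L_V$-Lipschitz and $V$ satisfies the Polyak-Łojasiewicz inequality with constant $\mu$, where $Q=L_V/\mu$. For general functions of this kind the factor $Q$ is optimal. A GNI function, however, has a second condition number $\chi$ that is bounded independently of $L_V$. With no additional assumption, we replace $Q$ by $Q\exp(-\frac1{30}\sqrt{\ln Q/\chi})$. For games whose Jacobian is Lipschitz and has singular values in $[\sigma,\kappa\sigma]$, we lower the exponent in the global complexity of Newton-type methods from $1$ to $1-\Omega(1/\kappa^2)$. We also construct games on which every deterministic method needs $\Omega(Q^{1-O(1/\chi)})$ queries. Hence, for reducing $V$ by a constant factor, the bound $O(Q)$ is optimal precisely when $\ln Q=O(\chi)$.

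## 1. Introduction

Consider $N$ players, where player $i$ chooses the block $x_i\in\mathbb R^{n_i}$ of $x\in\mathbb R^n$ in order to minimize a cost $f_i(x)$. The problem studied here is

$$\text{find } x^\star \text{ with } F(x^\star)=0,\qquad F(x)=(\nabla_1f_1(x),\dots,\nabla_Nf_N(x)).\tag{1}$$

Its solutions form the set $\mathcal S^{SNP}$ of *stationary Nash points*. They are the Nash equilibria when each $f_i$ is convex in $x_i$.

Raghunathan, Cherian and Jha (2019) proposed solving (1) by minimizing the GNI function $V\ge0$, whose zero set is $\mathcal S^{SNP}$. Their convergence theorem (Theorem 2 there) assumes that $\nabla V$ is $L_V$-Lipschitz. It shows that gradient descent attains $\|\nabla V\|\le\epsilon$ in $O(L_VV(x^0)/\epsilon^2)$ iterations. Under the Polyak-Łojasiewicz (PL) inequality

$$\|\nabla V(x)\|^2\ge2\mu V(x),\tag{2}$$

it shows that every $O(Q)$ iterations reduce $V$ by a constant factor, where $Q=L_V/\mu$.

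The constant $L_V$ involves third derivatives of the costs. It can therefore be arbitrarily large while their second derivatives stay bounded. The second derivatives alone already give a reverse inequality $\|\nabla V\|^2\le2\nu V$ (§3). We put $\chi=\nu/\mu$ and prove three results.

- Under the same hypotheses, $O\big(Q\exp(-\frac1{30}\sqrt{\ln Q/\chi})\big)$ queries reduce $V$ by a constant factor (§4). For fixed $\chi$ the saving exceeds every power of $\ln Q$. The bound without (2) improves in the same way (§4.1).
- Suppose the Jacobian of $F$ is $M$-Lipschitz with singular values in $[\sigma,\kappa\sigma]$, and let $H=M\|F(x^0)\|/\sigma^2$. The known bound $O(H)$ for the global phase of Newton-type methods improves to $O(H^{1-1/(2304\kappa^2)})$ (§5).
- In the setting of the first result, every deterministic method needs $\Omega(Q^{1-O(1/\chi)})$ queries (§6).

These results concern worst-case complexity, and we make no claim of a practical speedup. The savings appear only when $Q$ is exponentially large in $\chi$, or $H$ in $\kappa^2$. For the first result, §6 proves that this restriction is unavoidable.

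## 2. Related Work

The rate of gradient descent under (2) goes back to Polyak (1963). For games it has been applied to $V$ by Raghunathan et al. (2019), and to $\frac12\|F\|^2$ by the same authors, by Abernethy et al. (2021) and by Loizou et al. (2020). Yue et al. (2023) proved that deterministic first-order methods need $\Omega(Q\log(1/\epsilon))$ queries on general PL functions. Acceleration is known locally (Feng and Yuan, 2026) and under additional geometric conditions (Hermant, 2026).

For nondegenerate equations, Nesterov (2007) bounded the global phase of a Gauss-Newton method by $O(H)$ linearizations. Marumo et al. (2022) accelerate the inner solves of a Levenberg-Marquardt method, but their outer iteration count remains linear in $M$. The work closest to ours is that of Yudin and Gasnikov (2026). They prove the bound $O(H)$ under a PL inequality, and a matching lower bound for Gauss-Newton-type methods on a single equation. Their class places no bound on the norm of the Jacobian, just as the class of Yue et al. places no bound on $\chi$ beyond $\chi\le Q$. We show that such a bound changes the complexity.

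Several ingredients are borrowed. The trial point $2x'-x$ is the pattern move of Hooke and Jeeves (1961) and the secant predictor of continuation methods (Allgower and Georg, 1990). Our analysis adapts the principle that a Lipschitz curve is nearly straight at most scales (Jones, 1990; Bates et al., 1999). The lower bound uses resisting oracles (Nemirovski and Yudin, 1983), zero-chains (Carmon et al., 2020) and the smoothing of Lasry and Lions (1986). Chains with two nested levels appear, for example, in Kornowski (2026).

The Lipschitz constants of those chains grow polynomially with their length. In contrast, our chains can be nested to any depth while the upper and lower bounds on the gradient norm stay fixed.

## 3. Properties of the GNI Function

Let $E_i$ be the orthogonal projection of $\mathbb R^n$ onto the block of player $i$. The GNI function is

$$V(x)=\sum_{i=1}^N\big(f_i(x)-f_i(x^{[i]})\big),\qquad x^{[i]}=x-\eta E_i\nabla f_i(x).$$

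Throughout, we keep the setting of Raghunathan et al.

**Assumption 1.** Each $f_i$ is $C^2$, each $\nabla f_i$ is $L_f$-Lipschitz, and $0<\eta\le1/L_f$.

Their Lemma 1, summed over the players, states that

$$\tfrac\eta2\|F(x)\|^2\le V(x)\le\tfrac{3\eta}2\|F(x)\|^2.\tag{3}$$

**Lemma 1.** *The inequality*

$$\|\nabla V(x)\|^2\le2\nu V(x)\quad\text{for all }x\tag{4}$$

*holds with $\nu=9\eta NL_f^2$. If $\nabla V$ is $L_V$-Lipschitz, it also holds with $\nu=L_V$. Whenever (4) holds, $\varphi=\sqrt V$ is $\sqrt{\nu/2}$-Lipschitz.*

*Proof.* The gradient of the $i$-th summand of $V$ is

$$\nabla f_i(x)-\nabla f_i(x^{[i]})+\eta\nabla^2f_i(x)E_i\nabla f_i(x^{[i]}).$$

The difference of the first two terms has norm at most $\eta L_f\|\nabla_if_i(x)\|$. In particular $\|E_i\nabla f_i(x^{[i]})\|\le2\|\nabla_if_i(x)\|$. Hence $\|\nabla V\|\le3\eta L_f\sqrt N\|F\|$, and (3) gives the first claim.

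The second claim follows from $0\le V(x-\nabla V(x)/L_V)\le V(x)-\|\nabla V(x)\|^2/(2L_V)$. For the third, (4) gives $\|\nabla\sqrt{V+\delta}\|\le\sqrt{\nu/2}$ for every $\delta>0$, and we let $\delta\to0$. ∎

From now on $\nu\le L_V$ is any constant satisfying (4). If (2) holds at a point where $V>0$, then $1\le\chi\le Q$. We can always take $\chi\le9NL_f/\mu$, whatever the value of $L_V$.

## 4. Multiscale Descent Algorithm for GNI

A *query* returns $V$ and $\nabla V$ at one point. The algorithm uses $L_V$ and $\mu$, but not $\nu$. It proceeds in phases, and phase $k$ takes $x^k$ to $x^{k+1}$. It stops if $V(x^k)=0$. Otherwise set

$$\Delta=\varphi(x^k),\qquad \ell=\frac{\sqrt{2\mu}\,\Delta}{2L_V},\qquad h=\frac{\Delta}{4Q},\qquad m=\lceil\log_2(8Q)\rceil .$$

For $0\le j\le m$, the recursive procedure $\mathrm{Move}(j,x)$ stands in for $2^j$ gradient steps of length $\ell$. It returns a point $x^+$ and a number $b$ that records how much decrease has been given up. With this output we associate

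$$v=\frac{x^+-x}{2^j\ell},\qquad w=(v,b)\in\mathbb R^{n+1},\qquad s=\frac52+\frac j{2m}-\|w\|^2.\tag{5}$$

We call $s$ the *slack* of the call.

> **Move$(0,x)$.** If $\varphi(x)\le\Delta/2$, halt the entire phase with $x^{k+1}=x$. Otherwise return $\big(x-\ell\,\nabla V(x)/\|\nabla V(x)\|,\ 1\big)$.
>
> **Move$(j,x)$ for $j\ge1$.**
> 1. Compute $(x',b')=\mathrm{Move}(j-1,x)$, and let $s'$ be its slack.
> 2. Put $z=2x'-x$ and $\hat b=b'+s'/16$. If $\varphi(z)\le\varphi(x)-(2-\hat b)2^jh$, return $(z,\hat b)$.
> 3. Otherwise compute $(x'',b'')=\mathrm{Move}(j-1,x')$ and return $\big(x'',(b'+b'')/2\big)$.

The phase runs $\mathrm{Move}(m,x^k)$. Unless it halts earlier, $x^{k+1}$ is the point returned.

**Theorem 1.** *Suppose that $\nabla V$ is $L_V$-Lipschitz and that (2) holds on $\{x:V(x)\le V(x^0)\}$. Then $V(x^{k+1})\le V(x^k)/4$, and each phase uses at most*

$$416\,Q\exp\Big(-\frac1{30}\sqrt{\frac{\ln Q}{\chi}}\Big)\tag{6}$$

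*queries. Thus $\lceil\log_4(V(x^0)/\epsilon)\rceil$ phases give $V\le\epsilon$. The sequence $\{x^k\}$ converges linearly to a point of $\mathcal S^{SNP}$.*

The proof rests on a dichotomy. Accepting $z$ saves a recursive call. Rejecting $z$ shows that the two halves of the move differ, and this increases the slack. Since the slack is bounded, rejections cannot occur everywhere.

*Proof.* **One gradient step.** Note that $\ell\sqrt{2\mu}=4h$ and $L_V\ell^2/2=h\Delta$. If $\Delta/2<\varphi(x)\le\Delta$, then smoothness and (2) show that the step in $\mathrm{Move}(0,x)$ satisfies

$$V(x^+)\le\varphi(x)^2-4h\varphi(x)+h\Delta\le\varphi(x)^2-2h\varphi(x)\le(\varphi(x)-h)^2 .$$

Since $h\le\Delta/4$, we get $\varphi(x^+)\le\varphi(x)-h$. In these units, Lemma 1 reads

$$|\varphi(x)-\varphi(y)|\le2\sqrt\chi\,\frac h\ell\,\|x-y\|\quad\text{for all }x,y.\tag{7}$$

**The invariant.** Let $\gamma=1/(20\sqrt{2m\chi})$ and $q=2/(1+\gamma)$. Because $m\ge3$, we have $\gamma<0.021$ and $q>1.95$.

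Consider a completed call $\mathrm{Move}(j,x)$ with $\varphi(x)\le\Delta$. Let $c$ be the number of calls in its recursion tree, including itself. We prove by induction on $j$ that

$$s>0,\qquad\|v\|\le1,\qquad\varphi(x^+)\le\varphi(x)-(2-b)2^jh,\qquad c+1\le4q^js.\tag{8}$$

Observe that $s\le3$, and that $s>0$ implies $b\le\|w\|<\sqrt3$. A call satisfying (8) therefore decreases $\varphi$, so the induction hypothesis also applies to the second call in step 3. Primes and double primes will refer to the first and second recursive calls.

For $j=0$ we have $\|v\|=b=c=1$ and $s=1/2$, so (8) holds.

Suppose $j\ge1$ and $z$ is accepted. The required decrease is the acceptance test itself. Moreover $v=v'$ and

$$s\ge s'-\frac{s'}{16}\Big(2b'+\frac{s'}{16}\Big)\ge s'\Big(1-\frac{2\sqrt3+3/16}{16}\Big)\ge0.77\,s'.$$

Since $0.77q>3/2$, we obtain $c+1=c'+2\le\frac32(c'+1)\le4q^js$.

Suppose instead that $z$ is rejected. Then $w=(w'+w'')/2$, so $\|v\|\le1$. The decreases of the two calls add up to the required amount. Put $\beta=\|w'-w''\|/2$ and $\bar s=(s'+s'')/2$. The parallelogram law gives

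$$s=\bar s+\beta^2+\frac1{2m}>0.\tag{9}$$

We have $z-x''=2^{j-1}\ell(v'-v'')$. By (7),

$$\varphi(z)\le\varphi(x)-\Big(2-\frac{b'+b''}2\Big)2^jh+2^jh\sqrt\chi\,\|v'-v''\| .$$

Comparing this with the failed test and using the Cauchy-Schwarz inequality yields

$$\frac{s'}{16}<\frac{b''-b'}2+\sqrt\chi\,\|v'-v''\|\le\sqrt{1+4\chi}\,\beta\le\sqrt{5\chi}\,\beta .$$

Also $s''-s'=\|w'\|^2-\|w''\|^2\le4\sqrt3\,\beta$. Hence $\bar s\le(16\sqrt{5\chi}+2\sqrt3)\beta\le40\sqrt\chi\,\beta$. It follows that

$$\beta^2+\frac1{2m}\ge\frac{2\beta}{\sqrt{2m}}\ge\gamma\bar s .$$

By (9), $s\ge(1+\gamma)\bar s$. Therefore $c+1=(c'+1)+(c''+1)\le8q^{j-1}\bar s\le4q^js$, which completes the induction.

**One phase.** If $\mathrm{Move}(m,x^k)$ is completed, it decreases $\varphi$ by at least $(2-\sqrt3)\,8Qh>\Delta/2$, and it makes at most $12q^m$ calls.

If the phase halts earlier, then $\varphi(x^{k+1})\le\Delta/2$ by the halting rule. At that moment one call is open at each level, and each open call has at most one completed child. By (8), the number of calls is at most $1+\sum_{j=1}^m12q^{j-1}\le13q^m$.

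Each call needs at most two queries, at $x$ and at $z$. Finally, $2^m\le16Q$ and

$$m\ln(1+\gamma)\ge\frac{m\gamma}{1.021}\ge\frac1{30}\sqrt{m/\chi}\ge\frac1{30}\sqrt{\ln Q/\chi}.$$

This proves (6).

**Convergence.** In both cases the bound $\|v\|\le1$ gives

$$\|x^{k+1}-x^k\|\le2^m\ell\le8\sqrt{2/\mu}\,\varphi(x^k)\le8\sqrt{2/\mu}\,2^{-k}\varphi(x^0).$$

So $\{x^k\}$ converges linearly. Its limit is a zero of $V$, and lies in $\mathcal S^{SNP}$ by (3). ∎

### 4.1 Games without the PL Inequality

The sublinear guarantee of Raghunathan et al. improves as well. For fixed $\nu$, $V(x^0)$ and $\epsilon$, the following bound is $o(L_V)$.

**Corollary 1.** *Suppose that $\nabla V$ is $L_V$-Lipschitz and $V(x^0)>0$. A point with $\|\nabla V\|\le\epsilon$ can be found with*

$$1+O\left(\frac{L_VV(x^0)}{\epsilon^2}\exp\Big(-\frac{\epsilon}{30}\sqrt{\frac{\ln(L_V/\nu)}{2\nu V(x^0)}}\Big)\right)$$

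*queries.*

*Proof.* Run phase $k$ with $\mu_k=\epsilon^2/(2V(x^k))$, and stop at the first query with $\|\nabla V\|\le\epsilon$. Until then, (2) holds with constant $\mu_k$ at every point where a gradient step is taken. These are the only points at which the proof above uses (2). Its count of calls also covers an interrupted phase.

If the method does not stop at $x^k$, then (4) gives $\mu_k<\nu$. Thus $Q_k=L_V/\mu_k\ge L_V/\nu$ and $1\le\chi_k=\nu/\mu_k\le2\nu V(x^0)/\epsilon^2$. Now sum (6) over the phases, using $Q_k\le4^{-k}\cdot2L_VV(x^0)/\epsilon^2$. ∎

## 5. Modified Algorithm for Nondegenerate Games

In §4 every accepted extrapolation gives up some decrease, and these losses accumulate across scales. When $F$ is invertible, the trial point can be corrected towards a prescribed value of $F$. No loss then accumulates, and the saving becomes polynomial.

**Assumption 2.** The Jacobian $J$ of $F$ is $M$-Lipschitz, and at every point its singular values lie in $[\sigma,\kappa\sigma]$, where $\sigma>0$.

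No monotonicity is required. An upper bound on the singular values is automatic, since Assumption 1 gives $\|J\|\le\sqrt NL_f$. Hadamard's theorem states that a $C^1$ map of $\mathbb R^n$ with uniformly bounded $\|J^{-1}\|$ is a diffeomorphism onto $\mathbb R^n$ (Ortega and Rheinboldt, 1970). So $F^{-1}$ exists and is $(1/\sigma)$-Lipschitz.

Let $r=\sigma^2/(8M)$. Given a target $y$ with $\rho=\|F(x)-y\|$, a *Newton step* moves from $x$ to $x+d$, where $\|F(x)+J(x)d-y\|\le\rho/4$. Conjugate gradients on the normal equations finds such a $d$ with $O(\kappa)$ products by $J(x)$ and $J(x)^T$. These are Hessian-vector products of the costs, as in the evaluation of $\nabla V$. Since $\|d\|\le5\rho/(4\sigma)$,

$$\rho\le2r\quad\Longrightarrow\quad\|F(x+d)-y\|\le\frac\rho4+\frac M2\|d\|^2\le\frac\rho2.\tag{10}$$

The following procedure is called only when $\|F(x)-y\|\le(2^j+1)r$.

> **Solve$(0,x,y)$.** Return the result of one Newton step towards $y$.
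>
> **Solve$(j,x,y)$ for $j\ge1$.**
> 1. Let $y'$ be the point of the segment from $y$ to $F(x)$ at distance $\min\{2^{j-1}r,\|F(x)-y\|\}$ from $y$. Compute $x'=\mathrm{Solve}(j-1,x,y')$.
> 2. Put $z=2x'-x$. If $j\ge3$ and $\|F(z)-y\|\le(2^{j-3}+1)r$, return $\mathrm{Solve}(j-3,z,y)$.
> 3. Otherwise return $\mathrm{Solve}(j-1,x',y)$.

**Theorem 2.** *Let Assumption 2 hold. Let $H=M\|F(x^0)\|/\sigma^2$, and let $m\ge0$ be the least integer with $2^m\ge8H$. For $0<\epsilon\le r$, the call $\mathrm{Solve}(m,x^0,0)$ followed by Newton steps towards $0$ attains $\|F\|\le\epsilon$ with*

$$O\big(1+H^{\,1-1/(2304\kappa^2)}+\log(r/\epsilon)\big)$$

*Newton steps and evaluations of $F$. The implied constant is absolute.*

*Proof.* We first show by induction that every call returns a point $x^+$ with $\|F(x^+)-y\|\le r$. For $j=0$ this is (10). For $j\ge1$ we have $\|F(x)-y'\|\le(2^{j-1}+1)r$, and then $\|F(x')-y\|\le(2^{j-1}+1)r$. So every recursive call meets its precondition, and the claim follows.

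Consequently $\|F(x^+)-F(x)\|\le3\cdot2^jr$. Define

$$v=\frac{\sigma(x^+-x)}{3\cdot2^jr},\qquad s=4-\|v\|^2 .$$

The Lipschitz bound on $F^{-1}$ gives $3\le s\le4$. Put $\gamma=1/(2304\kappa^2)$ and $q=2/(1+\gamma)>1.99$. We claim that a call at level $j$ takes at most $q^js$ Newton steps.

For $j\le2$ it takes $2^j\le3q^j$ steps. If $j\ge3$ and $z$ is accepted, then by induction it takes at most $4q^{j-1}+4q^{j-3}\le3q^j$ steps.

Suppose $j\ge3$ and $z$ is rejected. Let $v',s'$ and $v'',s''$ belong to the two recursive calls. Then $v=(v'+v'')/2$, and

$$2^{j-3}r<\|F(z)-F(x^+)\|\le\kappa\sigma\|z-x^+\|=3\cdot2^{j-1}r\kappa\,\|v'-v''\|.$$

So $\|v'-v''\|>1/(12\kappa)$. With $\bar s=(s'+s'')/2\le4$, the parallelogram law gives

$$s=\bar s+\tfrac14\|v'-v''\|^2\ge\bar s+4\gamma\ge(1+\gamma)\bar s .$$

The number of steps is therefore at most $2q^{j-1}\bar s\le q^js$, as claimed.

Since $\log_2(1+\gamma)\ge\gamma$, the top call takes at most $4\cdot2^{m(1-\gamma)}\le4(1+16H)^{1-\gamma}$ steps. Every call with $j\ge1$ has exactly two children, so the number of evaluations of $F$ has the same order. The top call ends with $\|F\|\le r$. By (10), each further Newton step halves the residual. ∎

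If the final steps are solved exactly, the residual obeys $\rho^+\le\rho^2/(16r)$. The last term of the bound then becomes doubly logarithmic, as usual.

## 6. Worst-Case Games

We now show that the range in which Theorem 1 improves on gradient descent cannot be enlarged. In this section a query may return $V$, $\nabla V$, and the values, gradients and Hessians of all the costs at one point.

**Theorem 3.** *There are absolute constants $c,C,\chi_0>0$ with the following property. For all $Q\ge\chi\ge\chi_0$ and every deterministic method, there are a three-player game satisfying Assumption 1 and a number $\mu>0$ such that, with $x^0=0$:*

1. *inequality (2) holds on $\{V\le V(x^0)\}$, inequality (4) holds with $\nu=\chi\mu$, and $\nabla V$ is $Q\mu$-Lipschitz;*
2. *the method needs at least $c\,Q^{1-C/\chi}$ queries to output a point with $V\le V(x^0)/5$.*

The proof occupies §§6.1–6.3. Inequalities between vectors are componentwise, $u_+$ is the positive part of $u$, and $\mathbf 1$ is the all-ones vector. For $\delta>0$ we use the Huber-type function

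$$\Gamma_\delta(u)=\begin{cases}\|u_+\|^2/(2\delta),&\|u_+\|\le\delta,\\ \|u_+\|-\delta/2,&\text{otherwise.}\end{cases}$$

Its gradient $u_+/\max\{\delta,\|u_+\|\}$ is $(1/\delta)$-Lipschitz.

### 6.1 Chains with Bounded Gradient

Fix an integer $g\ge3$, and put $a=2\sqrt{g+1}\ge4$ and $B=140a$. Let $D\ge a^2$ and $S\ge1$. A function $p:\mathbb R^d\to[0,\infty)$ with $S$-Lipschitz gradient is a *$(T,D,S)$-chain* if it has the following properties.

- **(C1)** Everywhere $\nabla p\ge0$ and $\|\nabla p\|\le B$. Where $p>D$, we have $\|\nabla p\|\le8a$.
- **(C2)** If $u\ge-\mathbf 1$, then $\|\nabla p(u)\|\ge1$.
- **(C3)** There are sets $\emptyset=I_0\subset\dots\subset I_T=\{1,\dots,d\}$ such that the following holds for every $r<T$. If $u_j\le0$ for all $j\notin I_r$, then $p(u)\le D$ and $\partial_jp(u)=0$ for all $j\notin I_{r+1}$.

Fix once and for all four scalar functions with Lipschitz derivatives. Piecewise quadratic choices exist.

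- $\omega$ vanishes on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and satisfies $0\le\omega'\le2$.
- $\alpha:\mathbb R\to[0,4]$ satisfies $0\le\alpha'\le1$, with $\alpha'=1$ on $[-1,2]$.
- $\zeta:[0,\infty)\to[0,3]$ satisfies $0\le\zeta'\le1$, with $\zeta(y)=y$ on $[0,2]$.
- $\xi:\mathbb R\to[0,7]$ is supported in $[-9,9]$ and satisfies $|\xi'|\le2$, with $\xi'=1$ on $[-3,3]$.

Our first chain is a variant of that of Carmon et al. (2020). As in Yudin and Gasnikov (2026), its last link does not saturate.

**Lemma 2.** *There is a $(g+1,\,4(g+1),\,S_0)$-chain, where $S_0$ is an absolute constant.*

*Proof.* Let $T=g+1$ and $I_r=\{1,\dots,r\}$. With the convention $u_0=2$, set

$$p(u)=\sum_{j=1}^T\omega(u_{j-1})\alpha(u_j)+\Gamma_1(u_T).$$

Each partial derivative lies in $[0,9]$. It depends on at most three neighbouring coordinates, with an absolute Lipschitz constant. This gives $S_0$, and it gives (C1) because $9\sqrt T\le8a$.

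Let $u\ge-\mathbf 1$. If $j$ is the first index with $u_j<2$, then $\partial_jp\ge1$. If there is no such index, then $\partial_Tp\ge1$. This proves (C2).

Under the hypothesis of (C3) we have $u_T\le0$, so $p\le4T$. For $j\ge r+2$, both $u_{j-1}$ and $u_j$ are nonpositive, so $\partial_jp=0$. ∎

The next function passes through exponentially many stages, although its gradient norm is at most $a$.

**Lemma 3.** *For $1\le K\le2^g$ there is a function $\Theta:\mathbb R^K\to[0,\infty)$ whose gradient is nonnegative, has norm at most $a$, and is $24a^2$-Lipschitz, such that:*

1. *If $z\ge-\mathbf 1/(4a)$, then $\|\nabla\Theta(z)\|\ge1$.*
2. *Let $1\le k\le K$ and $z_j\le0$ for all $j\ge k$. Then $\Theta(z)\le20k+1$. If moreover $\Theta(z)<20k-1$, then $\partial_j\Theta(z)=0$ for all $j\ge k$.*

*Proof.* Put $\delta=1/(4a)$ and $\lambda=1/(8a^2)$. Define

$$A_k(z)=(0,\dots,0,z_k+2\delta,z_{k+1},\dots,z_K),\qquad\Theta_k(z)=20k+a\,\Gamma_\delta(A_k(z)),$$

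$$\Theta(z)=\max_w\Big\{\min_k\Theta_k(w)-\frac{\|w-z\|^2}{2\lambda}\Big\}.$$

Taking $w=z$ shows that $\Theta\ge0$. Each $\nabla\Theta_k$ is nonnegative, has norm at most $a$, and is $4a^2$-Lipschitz. Thus $-\Theta$ is the Moreau envelope of a $4a^2$-weakly convex function, with $4a^2\lambda=1/2$.

By the standard properties of this envelope, the maximizer $w$ is unique and is a $2$-Lipschitz function of $z$. Furthermore,

$$\nabla\Theta(z)=\frac{w-z}\lambda=\sum_k\pi_k\nabla\Theta_k(w),\tag{11}$$

where $\pi$ is a probability vector supported on the *active* indices, those attaining $\min_k\Theta_k(w)$. This gives the stated properties of the gradient.

*Part 1.* By (11), $w\ge z\ge-\delta\mathbf 1$. So $G_k=A_k(w)_+$ has norm at least $\delta$, and

$$\Theta_k(w)=20k+a\|G_k\|-a\delta/2,\qquad\nabla\Theta_k(w)=aG_k/\|G_k\|.$$

Let $k^*$ be the largest active index. Every active $k$ satisfies $\|G_k\|=\|G_{k^*}\|+80\delta(k^*-k)$. Divide the active indices into $g+1$ classes: the singleton $\{k^*\}$, and the sets $\{k:2^i\le k^*-k<2^{i+1}\}$ for $0\le i<g$.

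If $k<l$ lie in one class, then $\|G_k\|\le2\|G_l\|$ and $\|G_l\|\ge80\delta$. Both $G_k$ and $G_l$ dominate $(0,\dots,0,w_l,\dots,w_K)_+$, whose norm is at least $\|G_l\|-2\delta$. Hence

$$\frac{\langle G_k,G_l\rangle}{\|G_k\|\|G_l\|}\ge\frac12\Big(\frac{39}{40}\Big)^2\ge\frac14 .$$

Inner products between different classes are nonnegative. Therefore

$$\|\nabla\Theta(z)\|^2\ge\frac{a^2}4\sum_{\text{classes }\mathcal C}\pi(\mathcal C)^2\ge\frac{a^2}{4(g+1)}=1 .$$

*Part 2.* Since $\Theta_k$ is $a$-Lipschitz,

$$\Theta(z)\le\Theta_k(z)+\lambda a^2/2\le20k+2a\delta+1/16\le20k+1.$$

Suppose $\Theta(z)<20k-1$. By (11), $\min_l\Theta_l(w)\le\Theta(z)+1/16<20k$. As $\Theta_l\ge20l$, every active $l$ is smaller than $k$. For such $l$ and for $j\ge k$ we have $0\le\partial_j\Theta_l(w)\le4a^2(w_j)_+$. Then (11) gives $w_j\le z_j+(w_j)_+/2$. Hence $w_j\le0$, and so $\partial_j\Theta(z)=0$. ∎

### 6.2 Nesting the Chains

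We now halt $\Theta$ at each of its stages until a separate copy of a given chain has been traversed. The essential point is that neither of the bounds $1$ and $B$ deteriorates.

**Lemma 4.** *There is an absolute constant $C_1$ such that, if a $(T,D,S)$-chain exists and $1\le K\le2^g$, then a $(KT,\,240KD,\,C_1S)$-chain exists.*

*Proof.* Let $p$ be the given chain, and put $\vartheta(t)=\min\{(|t|-1)_+,\pi/2\}$. For $t\ge0$ and $y\in[0,\infty)^K$ define

$$\Phi(t,y)=8\int_0^t\prod_{k=1}^K\sin\vartheta(\tau-20k)\,d\tau+\sum_{k=1}^K\Big[\cos^2\vartheta(t-20k)\,\zeta(y_k)+\xi(t-20k)\,\omega(y_k)\Big].$$

The new chain is

$$\tilde p(z,u^1,\dots,u^K)=D\,\Phi(t,y),\qquad t=\Theta(z/D),\quad y_k=p(u^k)/D .$$

It is nonnegative.

If $|t-20k|\ge9$ for all $k$, the only nonzero block of $\nabla\tilde p$ is $8\nabla\Theta(z/D)$. Otherwise there is a unique $k$ with $|t-20k|<9$. In that case the gradient has block $P\,\nabla\Theta(z/D)$ in $z$, has block $R\,\nabla p(u^k)$ in $u^k$, and vanishes elsewhere. Here, with $\vartheta,\xi,\xi'$ evaluated at $t-20k$,

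$$P=\big(8-2\operatorname{sign}(t-20k)\,\zeta(y_k)\cos\vartheta\big)\sin\vartheta+\xi'\,\omega(y_k),\qquad R=\cos^2\vartheta\,\zeta'(y_k)+\xi\,\omega'(y_k).$$

If $|t-20k|\le3$, then $\xi'=1$. If $|t-20k|\ge3$, then $\vartheta=\pi/2$ and $P\ge6$. In both cases

$$2\sin\vartheta+\omega(y_k)\le P\le16,\qquad0\le R\le15.\tag{12}$$

*Property (C1).* By (12), $\nabla\tilde p\ge0$. If $y_k\le1$, then $P\le14\sin\vartheta$ and $R=\cos^2\vartheta$, so

$$\|\nabla\tilde p\|^2\le196a^2\sin^2\vartheta+B^2\cos^4\vartheta\le B^2.$$

If $y_k>1$, then $\|\nabla p(u^k)\|\le8a$, so $\|\nabla\tilde p\|\le16a+120a\le B$. Since $\Phi$ is nondecreasing in $t$,

$$t\le20K+10\quad\Longrightarrow\quad\tilde p\le8(20K+10)D\le240KD.\tag{13}$$

Thus $\tilde p>240KD$ forces $t>20K+10$, and there $\|\nabla\tilde p\|\le8a$.

*Property (C2).* Suppose all coordinates are at least $-1$. Since $D\ge a^2\ge4a$, Lemma 3 gives $\|\nabla\Theta(z/D)\|\ge1$. Also $\|\nabla p(u^k)\|\ge1$. It remains to check that $P^2+R^2\ge1$. If $y_k\ge2$, then $P\ge1$. If $y_k<2$, then $P^2+R^2\ge4\sin^2\vartheta+\cos^4\vartheta\ge1$.

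*Property (C3).* For $1\le k\le K$ and $0\le r<T$, let $\tilde I_{(k-1)T+r}$ consist of $z_1,\dots,z_{k-1}$, all coordinates of $u^1,\dots,u^{k-1}$, and the coordinates $I_r$ of $u^k$. Let $\tilde I_{KT}$ contain all coordinates.

Suppose the coordinates outside $\tilde I_{(k-1)T+r}$ are nonpositive. Then $y_k\le1$, and Lemma 3 gives $t\le20k+1$. So $\tilde p\le240KD$ by (13). The gradient vanishes on $u^l$ for $l>k$, and on $u^k$ it is supported in $I_{r+1}$.

If $t\ge20k-1$, then $\vartheta=0$ and $\omega(y_k)=0$, so $P=0$. If $t<20k-1$, Lemma 3 shows that the derivatives in $z_k,\dots,z_K$ vanish. In either case the gradient is supported in $\tilde I_{(k-1)T+r+1}$.

*Smoothness.* Near any point at most one index $k$ contributes. The coefficients $P$ and $R$ are Lipschitz in $(t,y_k)$ with an absolute constant. The functions $t$ and $y_k$ are $(a/D)$-Lipschitz and $(B/D)$-Lipschitz. So $\nabla\tilde p$ is locally, and hence globally, Lipschitz with constant

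$$O\big((a+B)^2/D\big)+16\cdot24a^2/D+15S .$$

This is at most $C_1S$, because $D\ge a^2$ and $S\ge1$. ∎

### 6.3 From Chains to Games

*Proof of Theorem 3.* Apply Lemma 4 to the chain of Lemma 2 a total of $m$ times, with factors $K_1,\dots,K_m\le2^g$ to be chosen below. We obtain a $(T,D,S)$-chain $p$ on some $\mathbb R^d$ with

$$T=(g+1)K_1\cdots K_m,\qquad DS=4S_0(240C_1)^m\,T.\tag{14}$$

**A smooth scalar equation.** Set

$$\psi_0(u)=2D-p(u-\tfrac12\mathbf 1)+\Gamma_{1/4}(-u-\tfrac14\mathbf 1).$$

Both nonconstant terms have nonpositive gradients. If $u\ge-\frac12\mathbf 1$, the first has gradient norm at least $1$. Otherwise the second has gradient norm $1$. Hence $1\le\|\nabla\psi_0\|\le B+1$ everywhere, and $\nabla\psi_0$ is $(S+4)$-Lipschitz.

Let $\psi_1$ be the convolution of $\psi_0$ with a smooth probability density supported in the ball of radius $1/(2S+8)<1/8$. Then $\frac12\le\|\nabla\psi_1\|\le B+1$.

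Fix a smooth nondecreasing function $\varrho$ that is the identity on $[-3,3]$ and is locally constant outside $[-4,4]$. Put $\psi=D\varrho(\psi_1/D)$. Since $B^2=O(D)$,

$$|\psi|=O(D),\qquad\|\nabla\psi\|=O(B),\qquad\|\nabla^2\psi\|=O(S).$$

In addition, $D\le\psi(0)\le2D$, and $\|\nabla\psi\|\ge\frac12$ wherever $|\psi|<3D$. Property (C3) gives, for each $r<T$,

$$|u_j|\le\tfrac18\ \text{ for all } j\notin I_r\quad\Longrightarrow\quad\psi(u)\ge D\ \text{ and }\ \partial_j\psi(u)=0\ \text{ for all } j\notin I_{r+1}.\tag{15}$$

**The game.** Let $x_1,x_2\in\mathbb R$ and $x_3\in\mathbb R^{d+T}$. Let $U\in\mathbb R^{(d+T)\times d}$ have orthonormal columns. Write $\theta=x_1+x_2$ and $\Psi(x)=\psi(U^Tx_3)$, and define

$$f_1=\Psi\sin\theta,\qquad f_2=-\Psi\cos\theta,\qquad f_3=0 .$$

These costs are smooth, and their Hessians are bounded by some $L_f$ independent of $U$. The GNI function is

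$$V=\Psi\big[\sin\theta-\sin(\theta-\eta\Psi\cos\theta)-\cos\theta+\cos(\theta-\eta\Psi\sin\theta)\big]=\eta\Psi^2+\eta^2\Psi^3\,W(\theta,\eta\Psi),$$

where $W$ is a fixed smooth function, periodic in $\theta$. Consequently, as $\eta\to0$, uniformly in $x$ and $U$,

$$V=(1+O(\eta))\,\eta\Psi^2,\qquad\nabla V=2\eta\Psi\,(\nabla\Psi+O(\eta)),\qquad\nabla^2V=\eta\nabla^2(\Psi^2)+O(\eta^2).$$

The constants in this display may depend on $D$, $B$ and $S$. Fix $\eta\le1/L_f$ sufficiently small. Then:

- On $\{V\le V(0)\}$ we have $|\Psi|<3D$, so (2) holds there with $\mu=\eta/4$.
- Inequality (4) holds with a constant $O(\eta B^2)$.
- The gradient $\nabla V$ is $O(\eta DS)$-Lipschitz.
- If $\Psi(x)\ge D$, then $V(x)>V(0)/5$.

The implied constants in this list are absolute. By (14), there is an absolute $C_2\ge2$ such that part 1 of the theorem holds provided that

$$C_2(g+1)\le\chi\qquad\text{and}\qquad C_2^{m+1}T\le Q.\tag{16}$$

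**The resisting oracle.** Let $x^{(1)},\dots,x^{(T)}$ be the first $T$ points that the method queries or outputs. After seeing $x^{(r)}$, choose the columns of $U$ indexed by $I_r\setminus I_{r-1}$. Take them orthonormal, and orthogonal both to the earlier columns and to $x_3^{(1)},\dots,x_3^{(r)}$. This is possible in dimension $d+T$.

In the end, $U^Tx_3^{(r)}$ is supported in $I_{r-1}$. By (15), near $x_3^{(r)}$ the function $\Psi$ depends only on the columns indexed by $I_r$. So the answer to the $r$-th query is already determined when it is given. Again by (15), $\Psi(x^{(r)})\ge D$ for all $r\le T$. The method therefore needs at least $T$ queries.

**The parameters.** Take $g+1=\lfloor\chi/(2C_2^2)\rfloor$, $m=\lceil(\log_2Q)/g\rceil$ and $T^*=Q/C_2^{m+1}$. If $\chi_0$ is large, then $g\ge\max\{3,\chi/(4C_2^2)\}$. With $C=4C_2^2\log_2C_2$ this gives

$$T^*\ge Q^{1-C/\chi}/C_2^2 .$$

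Since $Q\ge\chi$ and $\chi^{-C/\chi}\to1$ as $\chi\to\infty$, a large $\chi_0$ also ensures $T^*\ge\chi/(2C_2^2)\ge g+1$. Because $2^{gm}\ge Q$, we can choose the $K_i$ to be powers of two with $T^*/2<T\le T^*$. Then (16) holds, and $T\ge Q^{1-C/\chi}/(2C_2^2)$. ∎

Two phases of Theorem 1 reduce $V$ by a factor of $16$. Combining this with Theorem 3 locates the threshold.

**Corollary 2.** *For $Q\ge\chi\ge\chi_0$, let $\mathcal T(Q,\chi)$ be the optimal deterministic worst-case number of queries needed to reduce $V$ by a factor of $5$, over all games satisfying Assumption 1 and part 1 of Theorem 3. With $X=\ln Q/\chi$,*

$$c\,e^{-CX}\ \le\ \frac{\mathcal T(Q,\chi)}Q\ \le\ 832\,e^{-\sqrt X/30}.$$

*In particular, along any sequence of parameters, $\mathcal T(Q,\chi)$ has order $Q$ if and only if $\ln Q=O(\chi)$.*

## 7. Conclusions

Extrapolating at every dyadic scale improves both the linear and the sublinear guarantee for GNI descent, under their original hypotheses. For nondegenerate games it improves the global complexity of Newton-type methods by a power of $H$. The worst-case games show that the factor $Q$ of gradient descent is optimal throughout $\chi\le Q\le e^{O(\chi)}$, and Theorem 1 shows that it is not optimal beyond this range.

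Two questions remain open. The bounds in Corollary 2 leave a gap between $\sqrt X$ and $X$, so we do not know whether (2) alone permits a polynomial saving. Also, our worst-case games have singular Jacobians, and their $\nu$ is far below the general bound $9\eta NL_f^2$. They therefore settle neither the optimality of Theorem 2 nor the best bound in terms of $L_f$.
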